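\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\def\G{\mathcal{G}}
\def\I{\mathcal{I}}
\def\D{\mathcal{D}}
\def\Lik{\mathcal{L}}

\begin{document}

\begin{center}
{\large\bf A necessary and sufficient condition for root-$n$ inference on Gini indices under density ratio models, allowing infinite variance}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\hrule
{\small
\begin{quotation}
\noindent
Yuan, Li and Wu proved that the maximum empirical likelihood estimators of the Gini indices of two semicontinuous populations are asymptotically normal under a density ratio model. Their conditions require finite variances and an exponential moment of the basis function. For any fixed number of populations, and under a weaker condition on the basis, we show that the estimator of an index is root-$n$ asymptotically normal if and only if one weighted second moment is finite. This moment can be finite when every population has infinite variance. When it is finite, the estimator is semiparametrically efficient. When it is infinite, we find the rate of the estimator, prove that the rate is locally minimax, and determine the limit laws. We also prove a Wilks theorem for smooth functions of the indices, which settles a problem left open by Yuan, Li and Wu.

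\medskip\noindent
{\bf Keywords:} Density ratio model, empirical likelihood ratio, heavy tails, local minimax rate, semiparametric efficiency.
\end{quotation}}
\hrule

\section{Introduction}

The Gini index of a nonnegative variable $X$ is $E|X-X'|/(2EX)$, where $X'$ is an independent copy of $X$. It is defined whenever the mean is finite and positive, but the classical normal approximation for its estimator needs a finite variance \citep{hoeffding}. The difference matters for income and wealth, whose fitted Pareto exponents often lie below two. For such tails the sample Gini index converges slowly and has a stable limit \citep{fontanari}. \citet{beare} showed that, from a single sample with infinite variance, no regular root-$n$ estimator exists in the nonparametric model.

We show that samples from related populations can remove this obstacle, and we determine when they do. Consider $k+1\ge2$ independent random samples, of sizes $n_0,\ldots,n_k$, from
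\begin{equation}\label{mix}
F_i=\nu_i\delta_0+(1-\nu_i)G_i,\qquad i=0,\ldots,k.
\end{equation}
Here $\delta_x$ is the unit mass at $x$, $\nu_i\in[0,1)$, and $G_i$ is a distribution on $(0,\infty)$, possibly with atoms. The positive parts obey the density ratio model (DRM) of \citet{anderson}:
\begin{equation}\label{drm}
dG_i(x)=\exp\{\theta_i^\top Q(x)\}\,dG_0(x),\qquad Q=(1,q^\top)^\top,\quad \theta_i=(\alpha_i,\beta_i^\top)^\top,\quad\theta_0=0.
\end{equation}
The measurable basis $q$ is known and has dimension $d\ge1$. Everything else is unknown. We write $\mu_i$ and $\G_i$ for the mean and the Gini index of $F_i$, and $n=\sum_in_i$.

For $k=1$, \citet{ylw} introduced the maximum empirical likelihood estimators (MELEs) of the $\G_i$. Their main theorem gives joint asymptotic normality provided that
\begin{equation}\label{old}
\int x^2dG_0<\infty\quad\text{and}\quad\int(1+x^2)\exp\{\theta^\top Q(x)\}\,dG_0<\infty\ \text{ for all $\theta$ near $\theta_1$}.
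\end{equation}
They also proved that the MELEs are at least as efficient as the sample indices. They left confidence intervals (CIs) based on the empirical likelihood ratio (ELR) as an open problem.

Other work on the DRM covers quantiles \citep{chenliu}, very unequal sample sizes \citep{zhangchen}, and distribution and quantile processes under finite second moments \citep{zhuang}. Chi-square limits of the ELR are known for the model parameters \citep{cai}, for quantiles \citep{zzc}, and for parameters defined by estimating equations \citep{ylwee}. A constraint on a Gini index is quadratic in the distribution and is not covered by these results. \citet{wang} treat the Gini index in a related model for nonresponse, again under a condition that implies finite variance.

The closest precedent for our condition is in biased sampling. For known weight functions, \citet{gvw} obtained normal limits and efficiency for linear functionals, with a mixture-weighted second moment among their sufficient conditions. \citet{gilbert} developed the theory for parametric weights. Mixture importance sampling uses the same weighting to control variance \citep{owenzhou}. In our problem the weights are estimated, and a root-$n$ error in $\theta_i$ can be greatly magnified at the largest observations. Example 3 shows that this can even destroy consistency.

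We make four contributions. Let $\bar F$ be the pooled distribution, and let $Z_i=X\,(dF_i/d\bar F)(X)$ with $X\sim\bar F$.
\begin{enumerate}
\item Under a condition on the basis that is implied by \eqref{old}, the MELE of $\G_i$ is root-$n$ asymptotically normal if and only if $EZ_i^2<\infty$. With finite means, a scalar basis and distinct $G_i$, the condition on the basis holds automatically.
\item The MELE attains the efficiency bound when $EZ_i^2<\infty$. Otherwise it attains the local minimax rate, with no regularity assumed of the tail.
\item When $EZ_i^2=\infty$, its limit laws are those of a sum of independent copies of $Z_i$.
\item The ELR for a smooth function of the indices has a chi-square limit.
\end{enumerate}

Section 2 states the results, Section 3 gives examples, and Section 4 discusses what remains open. All proofs are in the Supplementary Material that follows the references.

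\section{Main Results}

Pool the data as $(X_j,Y_j)$, $j=1,\ldots,n$, where the nonrandom label $Y_j$ is the sample to which $X_j$ belongs.

\subsection{The MELEs of the Gini indices}

The empirical likelihood \citep{owen} is $\Lik(F)=\prod_jF_{Y_j}(\{X_j\})$. Its argument $F=(F_0,\ldots,F_k)$ ranges over the set $\mathcal F_n$ of vectors that satisfy \eqref{mix}--\eqref{drm} with $G_0$ supported on the positive observations. As in \citet{qinzhang} and \citet{ylw}, maximizing it amounts to a logistic regression. For $\gamma=(\gamma_1^\top,\ldots,\gamma_k^\top)^\top$ and $\gamma_0=0$, put
\[
h_i(x,y;\gamma)=\frac{\exp\{\gamma_i^\top Q(x)\}}{\sum_{r=0}^k\exp\{\gamma_r^\top Q(x)\}}\quad(x>0),\qquad h_i(0,y;\gamma)=I(y=i).
\]
We omit $y$ when $x>0$. Let $\hat\gamma$ maximize the concave function $\ell(\gamma)=\sum_j\log h_{Y_j}(X_j,Y_j;\gamma)$. The MELEs are
\[
\hat F_i=\frac1{n_i}\sum_{j=1}^nh_i(X_j,Y_j;\hat\gamma)\,\delta_{X_j},\qquad \hat\G_i=\G(\hat F_i),
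\]
where $\G(\cdot)$ denotes the Gini index of a distribution.

\begin{remark}
\citet{ylw} substitute $\hat F_i$ into a formula for the index that is exact for continuous $G_i$. Their estimator exceeds $\hat\G_i$ by $\sum_{x>0}x\hat F_i(\{x\})^2/\int x\,d\hat F_i$. For continuous $G_0$ this is at most $1/n_i$, so our limit results then apply to their version too.
\end{remark}

\subsection{Asymptotic properties of MELEs}

Let $w_i=\lim n_i/n$ and $\bar F=\sum_iw_iF_i$. Let $(X,Y)$ be a generic pair with $P(Y=i)=w_i$ and $X\sim F_i$ given $Y=i$. We write $E_i$ for expectation under $F_i$. The true distributions are fixed, satisfy \eqref{mix}--\eqref{drm}, and meet the following conditions.

\begin{itemize}
\item[C1:] $n_i/n\to w_i>0$ for each $i$.
\item[C2:] There are $\epsilon>0$ and a partition of $(0,\infty)$ into Borel sets $B$ and $B'$ such that
\begin{itemize}
\item[(i)] $E\{\|Q(X)\|^2I(X\in B)\}<\infty$;
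\item[(ii)] for $x\in B'$, one of $\theta_0^\top Q(x),\ldots,\theta_k^\top Q(x)$ exceeds each of the others by at least $\epsilon\|Q(x)\|$;
\item[(iii)] $E\{XI(X\in B')\}<\infty$.
\end{itemize}
\item[C3:] No nontrivial linear combination of the components of $Q$ vanishes $G_0$-almost everywhere.
\end{itemize}

Condition C2 asks for a second moment of the basis only where no population dominates the others. It holds in each of the following cases.
\begin{itemize}
\item \emph{$q$ is square integrable under every $G_i$.} Take $B'=\emptyset$.
\item \emph{All means are finite, $d=1$, and the $\beta_i$ are distinct.} Take $B=\{|q|\le M\}$ with $M$ large. No moment of $q$ is needed.
\item \emph{$k=1$ and \eqref{old} holds.} Choose $\epsilon$ with $\int\exp(2\epsilon\|Q\|)dG_1<\infty$, and take $B=\{|\theta_1^\top Q|<\epsilon\|Q\|\}$. On this set $dG_0\le\exp(\epsilon\|Q\|)dG_1$, which gives (i).
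\end{itemize}

Define $\gamma_i^*$ by adding $\log[w_i(1-\nu_i)/\{w_0(1-\nu_0)\}]$ to the first component of $\theta_i$. An omitted argument $\gamma$ means $\gamma^*$. Thus $h_i(x)=w_i(dF_i/d\bar F)(x)$ for $x>0$. Let
\[
Z_i=Xh_i(X,Y)/w_i,\qquad \I=\{i:EZ_i^2<\infty\}.
\]
Then $EZ_i=\mu_i$, so $i\in\I$ implies $\mu_i<\infty$. Whenever $\mu_i<\infty$, put
\begin{equation}\label{u}
\kappa_i=\frac{1-\G_i}{\mu_i}>0,\qquad u_i(x)=\kappa_i(x+\mu_i)-\frac2{\mu_i}\int_0^x\{1-F_i(t)\}\,dt.
\end{equation}
Finally, let $s(x,y;\gamma)=\partial\log h_y(x,y;\gamma)/\partial\gamma$, and
\[
A=E\{s(X,Y)s(X,Y)^\top\},\qquad b_i=E_i\{u_i(X)s(X,i)\}\quad(i\in\I).
\]
The proofs show that $A$ and $b_i$ are finite and that $A$ is positive definite.

\begin{theorem}\label{t1}
Suppose that C1--C3 hold.
\begin{itemize}
\item[(a)] The vector $\sqrt n(\hat\G_i-\G_i)_{i\in\I}$ converges in distribution to $N(0,\Sigma)$, where
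\[
\Sigma_{il}=\frac{E\{h_i(X,Y)h_l(X,Y)u_i(X)u_l(X)\}}{w_iw_l}+b_i^\top A^{-1}b_l.
\]
\item[(b)] If $\mu_i<\infty$ and $i\notin\I$, then no subsequence of $\sqrt n(\hat\G_i-\G_i)$ is bounded in probability.
\end{itemize}
\end{theorem}

Since $EZ_i^2=E_i\{X^2h_i(X,i)\}/w_i$, a finite variance of $F_i$ implies $i\in\I$. The theorem therefore contains the asymptotic normality in Theorems 1 and 2 of \citet{ylw}. It also allows some populations to have zeros while others have none. Since $\sum_iw_iZ_i=X$, all $k+1$ estimators are root-$n$ normal if and only if all variances are finite. A single index can need much less, because $h_i$ is small where another population has a heavier tail.

We next ask whether another estimator could do better. For $\mu_i<\infty$, define $\rho_n=a_n/n$, where $a_n>0$ is the unique solution of
\begin{equation}\label{an}
nE\min(Z_i^2/a_n^2,\ Z_i/a_n)=1.
\end{equation}
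This is the normalization used by \citet{klass} for sums of independent variables. We have $a_n\to\infty$, $\rho_n=E\min(Z_i^2/a_n,Z_i)\to0$, and $n\rho_n^2=E\min(Z_i^2,a_nZ_i)\to EZ_i^2\in(0,\infty]$.

Let $\mathcal N_n$ be the set of functions $g:[0,\infty)\to[0,1]$ with $nEg(X)^2\le1$. For $g\in\mathcal N_n$, let $P_g$ be the law of the data when every $F_r$ is replaced by the distribution $dF_r^g\propto(1+g)dF_r$. These alternatives satisfy \eqref{mix}--\eqref{drm} with the same $\beta_r$, and they change each density by at most a factor of two.

\begin{theorem}\label{t2}
Suppose that C1--C3 hold.
\begin{itemize}
\item[(a)] The estimator $(\hat\G_i)_{i\in\I}$ is regular and efficient: the limit law of any regular estimator is the convolution of $N(0,\Sigma)$ with a probability distribution. Regularity refers to the $n^{-1/2}$ perturbations of the $\nu_r$, the $\theta_r$ and $G_0$ given in \eqref{path}.
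\item[(b)] If $\mu_i<\infty$ and $i\notin\I$, then
\begin{gather*}
\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{g\in\mathcal N_n}P_g\{|\hat\G_i-\G(F_i^g)|>M\rho_n\}=0,\\
\liminf_{n\to\infty}\inf_{T}\sup_{g\in\mathcal N_n}P_g\{|T-\G(F_i^g)|\ge\kappa_i\rho_n/3\}\ge1/6,
\end{gather*}
where $T$ ranges over all estimators.
\end{itemize}
\end{theorem}

Thus the boundary in Theorem \ref{t1} applies to every estimator, even one that knows the $\beta_r$. The MELE achieves the best rate on both sides of the boundary without any tuning.

To describe the limit laws beyond the boundary, recall that $Z_i$ is in the domain of attraction of the normal law exactly when
\begin{equation}\label{dan}
t\mapsto E\{Z_i^2I(Z_i\le t)\}\ \text{ is slowly varying at infinity};
\end{equation}
see \citet[Section XVII.5]{feller}.

\begin{theorem}\label{t3}
Suppose that C1--C3 hold, $n_r=nw_r+O(\sqrt n)$ for all $r$, $\mu_i<\infty$, and $i\notin\I$. Let $Z^{(1)},Z^{(2)},\ldots$ be independent copies of $Z_i$. For any constants $\sigma_n>0$ and any random variable $\Xi$,
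\[
\frac{n(\hat\G_i-\G_i)}{\kappa_i\sigma_n}\to\Xi\quad\text{if and only if}\quad\frac1{\sigma_n}\sum_{j=1}^n(Z^{(j)}-\mu_i)\to\Xi,
\]
both in distribution. In particular, $\hat\G_i-\G_i$ has a nondegenerate normal limit under some scaling if and only if \eqref{dan} holds.
\end{theorem}

\subsection{Inference on functions of Gini indices}

Let $\hat u_i$ be \eqref{u} computed from $\hat F_i$, and let $\hat h_{ij}=h_i(X_j,Y_j;\hat\gamma)$. Put $\hat A=-n^{-1}\nabla^2\ell(\hat\gamma)$, $\hat b_i=\int\hat u_i(x)s(x,i;\hat\gamma)\,d\hat F_i(x)$, and
\[
\hat\Sigma_{il}=\frac n{n_in_l}\sum_j\hat h_{ij}\hat h_{lj}\hat u_i(X_j)\hat u_l(X_j)+\hat b_i^\top\hat A^{-1}\hat b_l.
\]
For a function $\phi$ of some of the indices, write $\phi(F)$ for its value at $F$, $\phi^*$ for its true value, and $\hat\phi=\phi(\hat F)$. The ELR statistic is
\[
R(\phi_0)=2\log\Lik(\hat F)-2\log\sup\{\Lik(F):F\in\mathcal F_n,\ \phi(F)=\phi_0\}.
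\]
The constraint is imposed exactly, with no linearization or plug-in step.

\begin{theorem}\label{t4}
Suppose that C1--C3 hold.
\begin{itemize}
\item[(a)] We have $\hat\Sigma_{il}\to\Sigma_{il}$ in probability for $i,l\in\I$. Let $\phi$ be an $\mathbb R^p$-valued function of $(\G_i)_{i\in\I}$ that is continuously differentiable near the true value, with Jacobian $J$ at that value. If $\Omega=J\Sigma J^\top$ is nonsingular, then
\[
R(\phi^*)=n(\hat\phi-\phi^*)^\top\Omega^{-1}(\hat\phi-\phi^*)+o_p(1)\to\chi^2_p\quad\text{in distribution}.
\]
\item[(b)] Under the assumptions of Theorem \ref{t3}, $\sqrt n(\hat\G_i-\G_i)/\hat\Sigma_{ii}^{1/2}\to N(0,1)$ in distribution if and only if \eqref{dan} holds. In that case the ELR statistic for $\phi=\G_i$ at the true value converges in distribution to $\chi^2_1$.
\end{itemize}
\end{theorem}

Part (a) gives range-preserving CIs for $\G_i$ and $\G_i-\G_l$, and tests of the equality of several indices. By part (b), the Wald and ELR intervals for one index remain valid under \eqref{dan}, although the rate is slower than root-$n$. The rate need not be known to compute them.

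\section{Examples}

\begin{example}[Logarithmic basis]
Let $q(x)=\log x$, which is the basis in both data analyses of \citet{ylw}. Suppose that $q$ is square integrable under every $G_r$, and put $\bar\beta_i=\max_r\beta_r-\beta_i$. For $x\ge1$, $h_i(x)$ lies between two positive multiples of $x^{-\bar\beta_i}$. Hence
\[
i\in\I\quad\text{if and only if}\quad\int_{[1,\infty)}x^{2-\bar\beta_i}\,dG_i(x)<\infty.
\]
The required moment is lowered by exactly the gap in slopes. The model forces $\int x^{\bar\beta_i}dG_i<\infty$, so $\bar\beta_i\ge1$ implies $i\in\I$ with no further assumption.
\end{example}

\begin{example}[Pareto populations]
Let $1-G_r(x)=x^{-\lambda_r}$ for $x\ge1$, and let $\lambda=\min_r\lambda_r>0$. The estimator uses only the DRM with $q=\log x$, and not the Pareto form. Suppose that $\lambda_i>1$. By Example 1, $i\in\I$ if and only if $\lambda_i>1+\lambda/2$. Otherwise $P(Z_i>t)\sim Ct^{-\lambda/(1+\lambda-\lambda_i)}$ for some $C>0$. With $n_r=nw_r+O(\sqrt n)$, Theorems \ref{t1}--\ref{t3} give the following.
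\begin{center}
\begin{tabular}{lll}
\hline
Range&Order of $\hat\G_i-\G_i$&Limit law\\ \hline
$\lambda_i>1+\lambda/2$&$n^{-1/2}$&normal\\
$\lambda_i=1+\lambda/2$&$(n^{-1}\log n)^{1/2}$&normal\\
$1<\lambda_i<1+\lambda/2$&$n^{-(\lambda_i-1)/\lambda}$&stable, index $\lambda/(1+\lambda-\lambda_i)$\\ \hline
\end{tabular}
\end{center}
For $\lambda_i<2$ the error of the sample Gini index has order $n^{-(\lambda_i-1)/\lambda_i}$ \citep{fontanari,beare}. The MELE therefore gains a power of $n$ whenever $\lambda<\lambda_i<2$. For $(\lambda_0,\lambda_1)=(1.2,1.7)$, both variances are infinite, yet $\hat\G_1$ is root-$n$ normal and efficient. For $(\lambda_0,\lambda_1)=(0.3,1.2)$, the error for $\G_1$ falls from $n^{-1/6}$ to $n^{-1/2}$.
\end{example}

\begin{example}[The role of C2]
Let $k=1$, $\nu_0=\nu_1=0$, $q=\log x$, and $0<a<2$. Take $1-G_1(x)=(\log x)^{-a}$ for $x\ge e$, and $dG_0\propto x^{-1}dG_1$. Then $Z_0$ is bounded, and $q(X)$ has all moments of order less than $a$. We show in Section S6 that $\hat\G_0$ is nevertheless inconsistent. Hence the exponent 2 in C2(i) cannot be lowered (take $B'=\emptyset$), and C2(iii) cannot be deleted (take $B=\{|q|\le M\}$).
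\end{example}

\section{Concluding Remarks}

Under the DRM, the difficulty of estimating $\G_i$ is governed by the tail of $Z_i$, which can be much lighter than that of $F_i$. This tail determines the optimal rate, the limit law and the validity of the Wald interval.

The gains in rate rely on the model being correct in the upper tail, and we have not studied misspecification or finite-sample accuracy. Although C2 is sharp in the sense of Example 3, we do not claim that it is necessary for each individual distribution. Our necessity statements concern single indices. The heavy-tailed terms may cancel in a difference of two indices outside $\I$, and that case remains open.

\newpage
\begin{center}{\large\bf Supplementary Material}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

Section S1 collects five lemmas. The central one is Lemma \ref{main}, an expansion whose remainder is measured on a random scale. Sections S2--S5 prove Theorems \ref{t1}--\ref{t4}, and Section S6 treats Example 3.

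\section{The basic setting and useful lemmas}

Conditions C1--C3 are in force unless stated otherwise. The letter $C$ denotes constants that do not depend on $n$. For a positive random $V_n$, $o_p(V_n)$ means $V_n\,o_p(1)$. Laws of large numbers are applied within each sample. We use two standard facts:
\begin{itemize}
\item if $Ef(X)^2<\infty$, then $\max_j|f(X_j)|=o_p(\sqrt n)$;
\item if $E|f(X)|<\infty$, then $\{\sum_jf(X_j)^2\}^{1/2}=o_p(n)$.
\end{itemize}

For $x>0$, the $r$th block of $s(x,y;\gamma)$ is $\{I(y=r)-h_r(x;\gamma)\}Q(x)$. Therefore
\begin{equation}\label{b1}
\|s(x,y;\gamma)\|\le2\{1-h_y(x;\gamma)\}\|Q(x)\|,\qquad
h_y(x;\gamma')\le h_y(x;\gamma)e^{2\|\gamma'-\gamma\|\|Q(x)\|}.
\end{equation}
By summation, the second bound also holds for $1-h_y$. For $x\in B'$ and $\|\gamma-\gamma^*\|\le\epsilon/4$, C2(ii) shows that one of the $\gamma_r^\top Q(x)$ exceeds the others by at least $\epsilon\|Q(x)\|/2-C$. For these $x$ and $\gamma$, and every $y$,
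\begin{equation}\label{b2}
h_y(x;\gamma)\{1-h_y(x;\gamma)\}\le Ce^{-\epsilon\|Q(x)\|/2}.
\end{equation}
Put $\Lambda(x)=\|Q(x)\|I(x\in B)$, so that $E\Lambda(X)^2<\infty$.

Define $\gamma^{(n)}$ in the same way as $\gamma^*$, with $n_r/n$ in place of $w_r$. Only the intercepts differ, so $h_i(x;\gamma^{(n)})/h_i(x)\to1$ uniformly in $x>0$. Also, for every $F_i$-integrable $f$,
\begin{equation}\label{unb}
\sum_jE\{h_i(X_j,Y_j;\gamma^{(n)})f(X_j)\}=n_iE_if(X).
\end{equation}

\subsection{Expansion of the Gini functional}

For a finite measure $F$ on $[0,\infty)$, let $S(t)=F((t,\infty))$, and let $\G(F)$ be the index of the normalized measure. From $|x-x'|=x+x'-2\min(x,x')$ we get
\begin{equation}\label{gini}
\G(F)=1-\frac{\int_0^\infty S(t)^2dt}{\int dF\,\int x\,dF}.
\end{equation}
In the next lemma the remainder is controlled by an integrated squared error, as in the one-sample analysis of \citet{beare}.

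\begin{lemma}\label{taylor}
Let $\mu_i<\infty$, $S_i=1-F_i$ and $H(x)=\int_0^xS_i(t)dt$. For a finite measure $F'$ with tail function $S'$, put $N=F'-F_i$ and
\[
\Delta_1=\Big|\int dN\Big|+\Big|\int x\,dN\Big|+\Big|\int H\,dN\Big|,\qquad\Delta_2=\int_0^\infty(S'-S_i)^2dt.
\]
Then $\G(F')-\G_i=\int u_i\,dN+O(\Delta_1^2+\Delta_2)$ as $\Delta_1+\Delta_2\to0$. Moreover, $E_iu_i(X)=0$ and $u_i(x)-\kappa_ix$ is bounded.
\end{lemma}

\begin{proof}
Fubini's theorem gives $\int S'^2-\int S_i^2=2\int H\,dN+\Delta_2$. Apply Taylor's theorem to \eqref{gini} as a function of its three integrals. The last two claims follow from $E_iH(X)=\int S_i^2=(1-\G_i)\mu_i$ and $0\le H\le\mu_i$.
\end{proof}

We shall bound $\Delta_2$ using the following inequality, valid for any signed measure $N$:
\begin{equation}\label{d2}
\int_0^\infty N((t,\infty))^2dt\le\int d|N|\int x\,d|N|.
\end{equation}

\subsection{Some useful lemmas}

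Let $U_n=n^{-1/2}\sum_j\{s(X_j,Y_j)-Es(X_j,Y_j)\}$.

\begin{lemma}\label{logit}
This lemma does not require C2(iii). The matrix $A$ is finite and positive definite. With probability tending to one $\hat\gamma$ exists and is unique, and $\sqrt n(\hat\gamma-\gamma^{(n)})=A^{-1}U_n+o_p(1)$. For fixed $K$, uniformly over $\sqrt n\|\gamma-\hat\gamma\|\le K$,
\[
-n^{-1}\nabla^2\ell(\gamma)=A+o_p(1),\qquad 2\{\ell(\hat\gamma)-\ell(\gamma)\}=n(\gamma-\hat\gamma)^\top A(\gamma-\hat\gamma)+o_p(1).
\]
Finally, $\sup\{\sqrt n\|\gamma-\hat\gamma\|:\ell(\hat\gamma)-\ell(\gamma)\le K\}=O_p(1)$.
\end{lemma}

\begin{proof}
An observation $x>0$ contributes $\sum_yh_y(x;\gamma)s(x,y;\gamma)s(x,y;\gamma)^\top$ to $-\nabla^2\ell(\gamma)$. By \eqref{b1} and \eqref{b2}, this has norm at most $4\Lambda(x)^2+C$ when $\|\gamma-\gamma^*\|\le\epsilon/4$. Hence $A$ is finite, and $-n^{-1}\nabla^2\ell\to A$ in probability, uniformly on shrinking neighborhoods of $\gamma^*$. If $c^\top Ac=0$, then $c_1^\top Q=\cdots=c_k^\top Q=0$ $G_0$-almost everywhere, because every $h_y(x)$ is positive. So $c=0$ by C3.

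By \eqref{unb}, $h_y(x;\gamma^{(n)})$ is the conditional probability of the label $y$ for a uniformly chosen observation with value $x>0$. Thus $\nabla\ell(\gamma^{(n)})$ has mean zero. Further, $s(\cdot;\gamma^{(n)})\to s$ in $L^2$, since it is dominated by $C\{1-h_y(x)\}\|Q(x)\|I(x>0)$, which is square integrable by C2(i) and \eqref{b2}. Hence $n^{-1/2}\nabla\ell(\gamma^{(n)})=U_n+o_p(1)$, and uniformly over bounded $c$,
\[
\ell(\gamma^{(n)}+c/\sqrt n)-\ell(\gamma^{(n)})=c^\top U_n-c^\top Ac/2+o_p(1).
\]
The left side is concave and $U_n=O_p(1)$. Comparing its value at $A^{-1}U_n$ with its values on a small sphere around that point locates the maximizer, as in \citet{hp}. The same comparison on a large sphere bounds the level sets. Uniqueness and the expansion at $\hat\gamma$ follow from the convergence of the Hessian.
\end{proof}

We next remove the normalization constraints from the likelihood, by a form of the multinomial--Poisson transformation \citep{baker}. For $\tau=(v,\gamma,z)$ with $v\in(-1,\infty)^n$ and $z\in[0,\infty)^{k+1}$, define
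\begin{align*}
F_i^\tau&=\frac1{n_i}\Big\{\sum_j(1+v_j)h_i(X_j,Y_j;\gamma)\delta_{X_j}+z_i\delta_0\Big\},\\
\D(\tau)&=2\sum_j\{v_j-\log(1+v_j)\}+2\{\ell(\hat\gamma)-\ell(\gamma)\}+2\sum_iz_i.
\end{align*}
The three terms of $\D$ are nonnegative, and $\hat F$ corresponds to $\tau=(0,\hat\gamma,0)$.

\begin{lemma}\label{dev}
Suppose that $\hat\gamma$ exists and each sample has a positive observation. Then $\hat F$ maximizes $\Lik$ over $\mathcal F_n$, and $R(\phi_0)=\inf\{\D(\tau):\phi(F^\tau)=\phi_0\}$.
\end{lemma}

\begin{proof}
The score equations for the intercepts show that each $\hat F_i$ has mass one. Let $\omega_i$ be the mass of $F_i^\tau$, and let $F=(F_i^\tau/\omega_i)_i$. Then $F\in\mathcal F_n$, and it has the same indices as $F^\tau$. Since $\sum_ih_i=1$,
\[
\sum_in_i\log\omega_i\le\sum_in_i(\omega_i-1)=\sum_jv_j+\sum_iz_i.
\]
Call two observations tied if they are equal and positive, or if both are zeros from the same sample. Let $\bar v_j$ be the average of $v$ over the tie class of $j$. By Jensen's inequality,
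\[
\log\frac{\Lik(F)}{\Lik(\hat F)}\ge\sum_j\log(1+\bar v_j)+\ell(\gamma)-\ell(\hat\gamma)-\sum_in_i\log\omega_i\ge-\D(\tau)/2.
\]
Both inequalities are equalities if all $\omega_i=1$, $v$ is constant on tie classes, and $z_i=0$ whenever sample $i$ contains a zero.

Conversely, every $F\in\mathcal F_n$ with $\Lik(F)>0$ equals $F^\tau$ for such a $\tau$. To see this, form $\gamma$ from the parameters of $F$ as in the definition of $\gamma^{(n)}$, and let $m_j$ be the size of the tie class of $j$. Set $m_j(1+v_j)=\sum_in_iF_i(\{X_j\})$ if $X_j>0$, and $m_j(1+v_j)=n_{Y_j}F_{Y_j}(\{0\})$ if $X_j=0$. Set $z_i=n_iF_i(\{0\})$ for samples without zeros. Both claims follow, since $\D\ge0$.
\end{proof}

Now fix $i$ with $\mu_i<\infty$. Write $\tilde h_j=h_i(X_j,Y_j;\gamma^{(n)})$, and put
\[
Z_{ij}=\frac{X_jh_i(X_j,Y_j)}{w_i},\quad\zeta_j=\frac n{n_i}X_j\tilde h_j,\quad T_n=\sum_j\zeta_j-n\mu_i,\quad V_n^2=n+\sum_jZ_{ij}^2.
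\]
Then $\zeta_j=Z_{ij}\{1+o(1)\}$ uniformly in $j$, $ET_n=0$, and $V_n+|T_n|=o_p(n)$. If $i\in\I$, then $V_n+|T_n|=O_p(\sqrt n)$. If $i\notin\I$, then $V_n/\sqrt n\to\infty$ in probability.

\begin{lemma}\label{main}
For fixed $K$, the following hold uniformly over $\tau$ such that $\|v\|$, $\|z\|$ and $\sqrt n\|\gamma-\gamma^{(n)}\|$ are at most $K$.
\begin{itemize}
\item[(a)] If $i\in\I$, then $b_i$ is finite and
\[
\G(F_i^\tau)-\G_i=\frac1{n_i}\sum_j(1+v_j)\tilde h_ju_i(X_j)+b_i^\top(\gamma-\gamma^{(n)})+o_p(n^{-1/2}).
\]
\item[(b)] If $i\notin\I$, then
\[
n\{\G(F_i^\tau)-\G_i\}=\kappa_i\Big(T_n+\sum_jv_jZ_{ij}\Big)+o_p(V_n+|T_n|).
\]
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: the effect of $\gamma$ on the weights.} Let $\Lambda_j=\Lambda(X_j)$, and put
\[
d_j=h_i(X_j,Y_j;\gamma)-\tilde h_j,\quad D_j=h_i(X_j,Y_j)\Lambda_j+I(X_j\in B'),\quad W_j=(1+X_j)D_j.
\]
We work on the event $\max_j\Lambda_j\le\sqrt n$, whose probability tends to one. Using \eqref{b1} on $B$, and \eqref{b1}--\eqref{b2} on $B'$, we obtain
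\begin{equation}\label{dj}
\|\nabla_\gamma h_i(X_j,Y_j;\gamma)\|\le CD_j,\qquad|d_j|\le Cn^{-1/2}D_j.
\end{equation}
Next, $W_j\le(1+Z_{ij})\Lambda_j+(1+X_j)I(X_j\in B')$, and the last term is integrable by C2(iii). Hence
\begin{equation}\label{w2}
\Big(\sum_jW_j^2\Big)^{1/2}\le2V_n\max_j\Lambda_j+o_p(n)=o_p(\sqrt nV_n).
\end{equation}
For every fixed $M$, the Cauchy--Schwarz inequality gives
\[
\sum_jW_j\le M\sum_j(1+Z_{ij})+2V_n\Big\{\sum_j\Lambda_j^2I(\Lambda_j>M)\Big\}^{1/2}+O_p(n).
\]
The first term is $O_p(n)$. The second, divided by $\sqrt nV_n$, tends to $2[E\{\Lambda^2I(\Lambda>M)\}]^{1/2}$, which is arbitrarily small for large $M$. Therefore
\begin{equation}\label{w1}
\sum_jW_j=O_p(\sqrt nV_n),\qquad\text{and}\qquad\sum_jW_j=o_p(\sqrt nV_n)\ \text{ if }i\notin\I.
\end{equation}

\emph{Step 2: linearization.} Let $\tilde F=n_i^{-1}\sum_j\tilde h_j\delta_{X_j}$, with tail function $\tilde S$. We have
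\[
n_i(F_i^\tau-\tilde F)=\sum_j\{v_j\tilde h_j+(1+v_j)d_j\}\delta_{X_j}+z_i\delta_0.
\]
By Cauchy--Schwarz, \eqref{dj}, \eqref{w1} and $\sum_jD_j=O_p(n)$,
\[
\int d|F_i^\tau-\tilde F|=O_p(n^{-1/2}),\qquad\int x\,d|F_i^\tau-\tilde F|=O_p(V_n/n).
\]
By \eqref{unb}, $\tilde F$ is unbiased for $F_i$ and ${\rm Var}\{\tilde S(t)\}\le S_i(t)/n_i$. So $E\int(\tilde S-S_i)^2\le\mu_i/n_i$, and
\begin{equation}\label{bdd}
\int f\,d(F_i^\tau-F_i)=O_p(n^{-1/2})\quad\text{for each bounded }f.
\end{equation}
Also $\int x\,d(\tilde F-F_i)=T_n/n$. Together with \eqref{d2} for $F_i^\tau-\tilde F$, these bounds give, for $F'=F_i^\tau$,
\begin{equation}\label{deltas}
\Delta_1=O_p\{(V_n+|T_n|)/n\}=o_p(1),\qquad\Delta_2=O_p(n^{-3/2}V_n).
\end{equation}
Lemma \ref{taylor} now yields
\[
\G(F_i^\tau)-\G_i=\int u_i\,d(F_i^\tau-F_i)+o_p\{(V_n+|T_n|)/n\}.
\]

\emph{Step 3: part (a).} Since $E_iu_i=0$, the last integral is $n_i^{-1}$ times
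\[
\sum_j(1+v_j)\tilde h_ju_i(X_j)+\sum_jd_ju_i(X_j)+\sum_jv_jd_ju_i(X_j)+z_iu_i(0).
\]
The last two terms are $o_p(\sqrt n)$ by \eqref{dj} and \eqref{w2}. For the second term, note that $\|u_i(X_j)\nabla_\gamma h_i(X_j,Y_j;\gamma)\|\le CW_j$. The variable $W_j$ is integrable, because $Z_i$ and $\Lambda$ are square integrable and C2(iii) holds. By continuity in $\gamma$, dominated convergence and the law of large numbers,
\begin{equation}\label{grad}
\frac1{n_i}\sum_ju_i(X_j)\nabla_\gamma h_i(X_j,Y_j;\gamma)=\frac{E\{u_i(X)h_i(X,Y)s(X,i)\}}{w_i}+o_p(1)=b_i+o_p(1)
\end{equation}
uniformly. Integrating along the segment from $\gamma^{(n)}$ to $\gamma$ proves (a).

\emph{Step 4: part (b).} By \eqref{bdd}, the bounded function $u_i(x)-\kappa_ix$ contributes $O_p(n^{-1/2})=o_p(V_n/n)$. For the linear part,
\[
n\int x\,d(F_i^\tau-F_i)=T_n+\sum_jv_j\zeta_j+\frac n{n_i}\sum_j(1+v_j)d_jX_j.
\]
Replacing $\zeta_j$ by $Z_{ij}$ in the second term changes it by $o_p(V_n)$. The third term is $o_p(V_n)$ by \eqref{dj} and \eqref{w1}.
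\end{proof}

The last lemma shows that the remainder in (b) cannot cancel the main term. It uses symmetrization by an independent sample, a classical device that \citet{beare} also use for necessity.

\begin{lemma}\label{sym}
Let $\mu_i<\infty$, $i\notin\I$, and let $\sigma_n>0$ be constants. If $T_n=O_p(\sigma_n)+o_p(V_n)$ along a subsequence, then $V_n=O_p(\sigma_n)$ along that subsequence.
\end{lemma}

\begin{proof}
Mark an independent copy of the data by primes, and put $\bar V_n^2=\sum_j(\zeta_j-\zeta_j')^2$. The sum $\sum_j\zeta_j\zeta_j'$ is nonnegative and has expectation $O(n)$, while $V_n^2/n\to\infty$. Thus $\bar V_n^2/(V_n^2+V_n'^2)\to1$ in probability. The hypothesis then gives
\[
|T_n-T_n'|\le K_n\sigma_n+\epsilon_n\bar V_n,\qquad K_n=O_p(1),\quad\epsilon_n=o_p(1).
\]
Given the values $|\zeta_j-\zeta_j'|$, the difference $T_n-T_n'$ is a sum with independent symmetric signs. Its conditional second moment is $\bar V_n^2$, and its fourth is at most $3\bar V_n^4$. By the Paley--Zygmund inequality, $|T_n-T_n'|\ge\bar V_n/2$ with conditional probability at least $3/16$. Consequently
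\[
\tfrac3{16}P(\bar V_n>M\sigma_n)\le P(K_n>M/4)+P(\epsilon_n>1/4).
\]
Let $n\to\infty$ along the subsequence, and then let $M\to\infty$.
\end{proof}

\section{Proof of Theorem 1}

For (a), let $\mathcal H_0$ be the space of square-integrable functions $g(x,y)$ that do not depend on $y$ when $x>0$. This space is orthogonal to $s$, because $s(0,y)=0$ and $E(s\mid X)=0$. For $i\in\I$ we have $h_iu_i\in\mathcal H_0$. Put
\[
\psi_i=h_iu_i/w_i+b_i^\top A^{-1}s.
\]
Orthogonality gives $E(\psi_i\psi_l)=\Sigma_{il}$. For $f=g+c^\top s$ with $g\in\mathcal H_0$, it also gives
\begin{equation}\label{riesz}
E(\psi_if)=E(h_iu_ig)/w_i+c^\top b_i=E_i\{u_i(X)f(X,i)\}.
\end{equation}
The function $I(y=r)$ has this form: it is $h_r$ plus a linear combination of the intercept components of $s$. So \eqref{riesz} gives $E\{\psi_iI(Y=r)\}=I(r=i)E_iu_i=0$. That is, $\psi_i$ has mean zero in every sample.

Apply Lemma \ref{main}(a) at $\tau=(0,\hat\gamma,0)$, which Lemma \ref{logit} permits. The sum $\sum_j\tilde h_ju_i(X_j)$ has mean zero by \eqref{unb}, and $(n/n_i)h_i(\cdot;\gamma^{(n)})u_i\to h_iu_i/w_i$ in $L^2$. With the expansion of $\hat\gamma$, this gives
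\begin{equation}\label{lin}
\sqrt n(\hat\G_i-\G_i)=n^{-1/2}\sum_j\psi_i(X_j,Y_j)+o_p(1).
\end{equation}
The central limit theorem, applied to each sample, proves (a).

For (b), Lemma \ref{main}(b) gives
\begin{equation}\label{heavy}
n(\hat\G_i-\G_i)=\kappa_iT_n\{1+o_p(1)\}+o_p(V_n).
\end{equation}
If the left side were $O_p(\sqrt n)$ along a subsequence, Lemma \ref{sym} would give $V_n=O_p(\sqrt n)$ along it. This contradicts $V_n/\sqrt n\to\infty$. \hfill$\square$

\section{Proof of Theorem 2}

\subsection{Efficiency}

Let $\mathcal H$ be the linear space of functions $f=g+c^\top s$ with $g\in\mathcal H_0$ and $E(f\mid Y)=0$. It contains $\psi_i$ for each $i\in\I$. For $f\in\mathcal H$, define the local alternatives by $dF_{y,n}^f(x)\propto L_n(x,y)dF_y(x)$, where
\begin{equation}\label{path}
L_n(x,y)=\Big(1+\frac g{\sqrt n}\Big)\frac{h_y(x,y;\gamma^*+c/\sqrt n)}{h_y(x,y;\gamma^*)}\,I\big(|g|+\|c\|\Lambda\le\sqrt n/2\big).
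\end{equation}
On $(0,\infty)$, $F_{y,n}^f$ is proportional to $h_y(x;\gamma^*+c/\sqrt n)$ times a measure that does not depend on $y$. So these alternatives satisfy \eqref{mix}--\eqref{drm} for large $n$. The indicator removes a set of probability $o(1/n)$, and it keeps the relevant means finite.

We have $\sqrt n(L_n-1)\to f$ pointwise. For large $n$,
\[
\sqrt n|L_n-1|\le C(|g|+\Lambda+m),\qquad m(x,y)=\|Q(x)\|\{1-h_y(x)\}e^{\epsilon\|Q(x)\|/8}I(x\in B').
\]
This is immediate where the indicator in \eqref{path} vanishes. Elsewhere it follows from \eqref{b1} and the mean value theorem.

By \eqref{b2}, $h_ym$ and $h_ym^2$ are bounded. The bound on $\sqrt n|L_n-1|$ is therefore square integrable. For $i\in\I$ it is also integrable against $(1+x)dF_i$, since
\[
E_i\{X(|g|+\Lambda+m)\}\le E\{Z_i(|g|+\Lambda)\}+CE\{XI(X\in B')\}<\infty.
\]
Hence $\sqrt n(L_n-1)\to f$ both in $L^2$ and in $L^1((1+x)dF_i)$.

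The normalizing constants are $1+o(n^{-1/2})$, because $E(f\mid Y)=0$. The $L^2$ convergence thus implies differentiability in quadratic mean in each sample. The log-likelihood ratio of the data is then
\[
n^{-1/2}\sum_jf(X_j,Y_j)-Ef^2/2+o_p(1);
\]
see \citet[Lemma 3.10.11]{vw}. The $L^1$ convergence, Lemma \ref{taylor}, \eqref{d2} and \eqref{riesz} give
\[
\sqrt n\{\G(F_{i,n}^f)-\G_i\}\to E_i\{u_i(X)f(X,i)\}=E(\psi_if).
\]

An estimator is called regular if $\sqrt n$ times its error has the same limit law under all these sequences. We use the convolution theorem \citep[Theorem 3.11.2]{vw}. It states that, in asymptotically normal experiments indexed by a linear space, the limit law of a regular estimator has a centered normal convolution factor. The covariance of that factor is the Gram matrix of the representers of the parameter's derivative in the closure of the space. Here the representers are the $\psi_i$, and their Gram matrix is $\Sigma$. The MELE is regular by \eqref{lin} and Le Cam's third lemma. This proves (a).

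\subsection{The local minimax rate}

By \eqref{an}, $nE\{Z_i^2I(Z_i\le a_n)\}\le a_n^2$ and $nE\{Z_iI(Z_i>a_n)\}\le a_n$. Since $i\notin\I$, also $\sqrt n=o(a_n)$. Split the sums in $V_n$ and $T_n$ according to whether $Z_{ij}\le a_n$. Use second moments for the small terms and first moments for the large ones. This gives $EV_n+E|T_n|\le Ca_n$, and hence $\hat\G_i-\G_i=O_p(\rho_n)$ by \eqref{heavy}.

Let $P_0$ be the true law of the data. Uniformly over $g\in\mathcal N_n$,
\begin{equation}\label{chi}
\int\Big(\frac{dP_g}{dP_0}\Big)^2dP_0\le\prod_r(1+E_rg^2)^{n_r}\le e+o(1).
\end{equation}
Further, $E_ig=O(n^{-1/2})=o(\rho_n)$. Splitting at $a_n$ and using Cauchy--Schwarz gives $E_i(Xg)=E(Z_ig)\le2\rho_n$. Lemma \ref{taylor} and \eqref{d2}, with $dF'=(1+g)dF_i$, now yield
\begin{equation}\label{shift}
\G(F_i^g)-\G_i=\kappa_iE(Z_ig)+o(\rho_n)\quad\text{uniformly over }\mathcal N_n.
\end{equation}
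By \eqref{chi}, $P_g(\mathcal E)\le2P_0(\mathcal E)^{1/2}$ for every event $\mathcal E$ and all large $n$. The upper bound in (b) follows.

For the lower bound, take $g=\min(Z_i/a_n,1)$, which is a function of $X$. By \eqref{an}, $g\in\mathcal N_n$ and $E(Z_ig)=\rho_n$. By \eqref{shift}, for large $n$ no number is within $\kappa_i\rho_n/3$ of both $\G_i$ and $\G(F_i^g)$. By \eqref{chi}, the total variation distance between $P_0$ and $P_g$ is at most $(e-1)^{1/2}/2+o(1)$, which is eventually below $2/3$. The two error probabilities of any estimator therefore sum to at least $1/3$. \hfill$\square$

\section{Proof of Theorem 3}

We couple the data with an independent and identically distributed sample from $\bar F$. Take independent infinite random samples from $F_0,\ldots,F_k$, and let the data be the first $n_r$ terms of sequence $r$. Independently draw $n$ labels with probabilities $w_r$. For each label, take the next term of the corresponding sequence, starting from its beginning. Let $Z^{(1)},\ldots,Z^{(n)}$ be the resulting copies of $Z_i$, and put
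\[
T_n^\circ=\sum_j(Z^{(j)}-\mu_i),\qquad V_n^\circ=\Big\{\sum_j(Z^{(j)}-\mu_i)^2\Big\}^{1/2}.
\]
The expected number of observations that belong to only one of the two samples is $O(\sqrt n)$. The labels are independent of the sequences, and $E_rZ_i<\infty$ for all $r$. So the sum of $Z_i$ over these observations is $O_p(\sqrt n)$. The assumption on $n_r$ also gives $\zeta_j=Z_{ij}\{1+O(n^{-1/2})\}$ uniformly. Hence
\begin{equation}\label{couple}
|T_n-T_n^\circ|+|V_n-V_n^\circ|+|\max_jZ_{ij}-\max_jZ^{(j)}|=O_p(\sqrt n)=o_p(V_n).
\end{equation}

Suppose that either sequence in the theorem converges in distribution. By \eqref{heavy} or \eqref{couple}, $T_n=O_p(\sigma_n)+o_p(V_n)$. Lemma \ref{sym} gives $V_n=O_p(\sigma_n)$, and so $T_n=O_p(\sigma_n)$. Then \eqref{heavy} and \eqref{couple} show that $n(\hat\G_i-\G_i)=\kappa_iT_n^\circ+o_p(\sigma_n)$, which proves the equivalence. The last assertion follows from the classical criterion \eqref{dan}. \hfill$\square$

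\section{Proof of Theorem 4}

\subsection{Variance estimation and the Wald statistic}

Let $\mu_i<\infty$. By \eqref{deltas}, the mean and the index of $\hat F_i$ are consistent. Also $|\int_0^x(\hat F_i-F_i)dt|\le(x\Delta_2)^{1/2}$. Hence $\sup_x|\hat u_i(x)-u_i(x)|/(1+x)=o_p(1)$. Together with \eqref{dj} and \eqref{w2}, this gives
\begin{equation}\label{plug}
\sum_j\{\hat h_{ij}\hat u_i(X_j)-h_i(X_j,Y_j)u_i(X_j)\}^2=o_p(V_n^2).
\end{equation}
Lemma \ref{logit} gives $\hat A\to A$ in probability. For $i\in\I$, \eqref{grad} and $\sum_jW_j=O_p(n)$ give $\hat b_i\to b_i$. The consistency of $\hat\Sigma_{il}$ for $i,l\in\I$ follows from \eqref{plug} and the law of large numbers.

In the setting of (b), \eqref{dj} and \eqref{w1} give $\hat b_i=o_p(V_n/\sqrt n)$. Since $h_iu_i/w_i-\kappa_iZ_i$ is bounded, \eqref{plug} gives $n\hat\Sigma_{ii}=\kappa_i^2V_n^2\{1+o_p(1)\}$. By \eqref{heavy} and \eqref{couple},
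\[
\sqrt n(\hat\G_i-\G_i)/\hat\Sigma_{ii}^{1/2}=(T_n^\circ/V_n^\circ)\{1+o_p(1)\}+o_p(1).
\]
\citet{ggm} proved that a self-normalized sum of independent and identically distributed centered variables tends to $N(0,1)$ if and only if their law is in the domain of attraction of the normal law. This proves the first claim of (b). For laws in that domain, the largest absolute summand is $o_p(V_n^\circ)$ \citep{obrien}. So \eqref{dan} and \eqref{couple} also give $\max_jZ_{ij}=o_p(V_n)$.

\subsection{The empirical likelihood ratio}

We treat (a) and (b) together. In (a), let $t_n=\sqrt n$. In (b), assume \eqref{dan}, and let $t_n=n/(\kappa_iV_n)$, $p=1$ and $\Omega=1$. In both cases $\xi_n=t_n(\hat\phi-\phi^*)\to N(0,\Omega)$ in distribution.

Let $\eta$ be the vector formed from $v$ and $c=\sqrt nA^{1/2}(\gamma-\hat\gamma)$. Lemmas \ref{logit} and \ref{main} give, uniformly over bounded $\|\eta\|+\|z\|$,
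\begin{align}
t_n\{\phi(F^\tau)-\phi^*\}&=\xi_n+M_n\eta+o_p(1),\label{con}\\
\D(\tau)&=2\sum_j\{v_j-\log(1+v_j)\}+\|c\|^2+2\sum_iz_i+o_p(1).\label{obj}
\end{align}
In (a), the column of $M_n$ for $v_j$ is $J$ times the vector with entries $\sqrt n\,h_i(X_j,Y_j;\gamma^{(n)})u_i(X_j)/n_i$, $i\in\I$. The block for $c$ is $J$ times the matrix with rows $b_i^\top A^{-1/2}$. In (b), the entry for $v_j$ is $Z_{ij}/V_n$, and the block for $c$ is zero. In both cases $M_nM_n^\top\to\Omega$ in probability, and the largest norm of the first $n$ columns is $o_p(1)$.

\emph{Upper bound.} For $a$ in the closed unit ball of $\mathbb R^p$ centered at $-\xi_n$, take $z=0$ and $\eta=M_n^\top(M_nM_n^\top)^{-1}a$. Then $\|\eta\|=O_p(1)$ and $\max_j|v_j|=o_p(1)$ uniformly in $a$, so $\tau$ is admissible. The left side of \eqref{con} equals $\xi_n+a+e_n(a)$, where $e_n$ is continuous and uniformly $o_p(1)$.

With probability tending to one, $a\mapsto-\xi_n-e_n(a)$ maps the ball into itself. Brouwer's theorem gives a fixed point. At that point $\phi(F^\tau)=\phi^*$ and $a=-\xi_n+o_p(1)$. By Lemma \ref{dev} and \eqref{obj},
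\[
R(\phi^*)\le\|\eta\|^2+o_p(1)=\xi_n^\top\Omega^{-1}\xi_n+o_p(1).
\]

\emph{Lower bound.} It suffices to consider $\tau$ with $\phi(F^\tau)=\phi^*$ and $\D(\tau)\le R(\phi^*)+1=O_p(1)$. We use the inequality
\[
2\{v-\log(1+v)\}\ge v^2/(1+|v|),\qquad v>-1.
\]
It bounds first $\max_j|v_j|$ and then $\|v\|$. With the last claim of Lemma \ref{logit}, it shows that $\|\eta\|+\|z\|=O_p(1)$ uniformly over these $\tau$. So \eqref{con} and \eqref{obj} apply.

Fix $\delta>0$, and form $\eta'$ from $\eta$ by setting to zero every $v_j$ with $|v_j|>\delta$. The absolute values of the deleted coordinates sum to at most $\|v\|^2/\delta$. Hence $M_n\eta'=M_n\eta+o_p(1)=-\xi_n+o_p(1)$. Since $\|\eta'\|^2\ge(M_n\eta')^\top(M_nM_n^\top)^{-1}M_n\eta'$, we obtain
\[
\D(\tau)\ge\frac{\|\eta'\|^2}{1+\delta}+o_p(1)\ge\frac{\xi_n^\top\Omega^{-1}\xi_n}{1+\delta}+o_p(1)
\]
uniformly. As $\delta$ is arbitrary, $R(\phi^*)=\xi_n^\top\Omega^{-1}\xi_n+o_p(1)$, which tends to $\chi^2_p$ in distribution. \hfill$\square$

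\section{Details for Example 3}

Here $\beta_1=1$, and C2(i)--(ii) hold with $B=\{|q|\le M\}$ for large $M$. So Lemma \ref{logit} applies. Let $\hat\beta$ be the slope component of $\hat\gamma$. The slope component of $A^{-1}s$ is orthogonal to $\mathcal H_0$ and to the intercept component of $s$, and hence to each $I(y=r)$. It therefore has mean zero in both samples, and $\sqrt n(\hat\beta-1)\to N(0,(A^{-1})_{22})$ in distribution. This variance is positive.

Choose $b\in(1/2,1/a)$. Then $P(\max_j\log X_j<n^b)\le(1-n^{-ab})^{n_1}\to0$. It follows that the events
\[
\mathcal E_n=\{\|\hat\gamma-\gamma^*\|\le1/2,\ \ \hat\beta\le1-n^{-1/2},\ \ \max_j\log X_j\ge n^b\}
\]
satisfy $\liminf_nP(\mathcal E_n)>0$. On $\mathcal E_n$, for $x\ge1$,
\[
xh_0(x;\hat\gamma)\ge x^{1/\sqrt n}/C,\qquad h_0(x;\hat\gamma)\le Cx^{-1/2}.
\]
The mean $\hat\mu_0$ of $\hat F_0$ is thus at least $\exp(n^{b-1/2})/(Cn)$, which tends to infinity. Also $1-\hat F_0(t)\le Ct^{-1/2}$ for $t\ge1$. Splitting the numerator of \eqref{gini} at $t$ gives
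\[
1-\hat\G_0\le t/\hat\mu_0+Ct^{-1/2}\qquad\text{on }\mathcal E_n.
\]
Hence $\hat\G_0\to1$ uniformly on $\mathcal E_n$. But $\mu_0<\infty$, so $\G_0<1$, and $\hat\G_0$ is inconsistent. \hfill$\square$

\end{document}
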